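# CONVERSE THEOREMS FOR THE ASYMPTOTIC NORMALITY OF SADDLE POINTS AND OF KUHN–TUCKER POINTS OF STOCHASTIC OPTIMIZATION PROBLEMS

Claude

*Autonomous unpublished manuscript*

## FOREWORD

Asymptotic normality of the solutions of a sampled optimization problem is usually proved by linearizing the optimality conditions. For two classes of problems with Lipschitz integrands and nondegenerate, square integrable scores, we show that it can arise in no other way. The first class consists of the convex-concave problems with a unique saddle point, with arbitrary convex constraints and no differentiability. The second consists of the nonconvex programs whose subgradients satisfy Huber's oscillation condition. In each case we obtain a necessary and sufficient condition for normality. The proofs rest on a Liouville theorem for an eikonal equation. The conclusion fails for strongly monotone equations that have no potential.

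## INTRODUCTION

Dupačová and Wets (1987), building on Huber (1967), gave conditions under which the solutions and the Lagrange multipliers of a nonsmooth stochastic program are asymptotically normal when the distribution $P$ is replaced by estimates $P^\nu$. They regard their second order hypothesis as restrictive, suspect that normality is hard to get without it, and warn that constraints will often destroy normality. We take up the question behind these remarks: *what must be true of a problem whose solutions are asymptotically normal?*

Later work has mostly gone in the other direction. Shapiro (1989), King and Rockafellar (1993) and Geyer (1994) derive the limit law from a local expansion that is assumed to exist. So do Niemiro (1992) and Brunel (2025) for convex losses, and Meitz and Shapiro (2025) for minimax problems. Duchi and Ruan (2021) and Davis, Drusvyatskiy and Jiang (2024) prove normality and optimality when the solution depends smoothly on linear perturbations. The converses that we know in the literature are one-dimensional: Smirnov (1949) for quantiles, and Ferger (2025) for minimizers of convex U-processes.

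In the limit the estimator is a function of a normal vector, and the difficulty is that a nonlinear function of a normal vector can be normal. In convex minimization this function is the gradient of a convex function, and its distribution identifies it (McCann (1995)). There is no such uniqueness for saddle points. Every rotation of the plane through an acute angle is the solution map of a convex-concave problem, and all rotations preserve the standard normal law. We compare instead the sample sizes $\nu$ and $4\nu$. This produces a first order partial differential equation, whose relevant solutions turn out to be quadratic.

Call an estimator *asymptotically linear* if its normalized error is, up to a term that vanishes in probability, a nonrandom matrix times the normalized average score. The matrix may depend on $\nu$. For Lipschitz integrands, nondegenerate asymptotically normal scores, and measures $P^\nu$ that obey a variance bound but need not be empirical, we prove the following.

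(i) Let a convex-concave problem have a unique saddle point. The sample saddle point has a nonconstant normal limit, after centering and scalar norming, if and only if it is asymptotically linear with a nonzero limiting covariance. This is equivalent to a linearization property of the deterministic solution map (Theorem 2.4).

(ii) Let a nonconvex program satisfy Huber's condition. If a sequence of sample Kuhn–Tucker points has a centered normal limit at the rate $\sqrt\nu$, it is asymptotically linear, the active constraint gradients are independent, and strict complementarity holds. At a local minimizer, such normality is equivalent to the last two conditions together with the existence of a positive definite projected Hessian (Theorem 3.3).

(iii) In both settings, for independent samples, normality alone implies consistency of the bootstrap, provided in the nonconvex case that the resampled points are consistent (Corollary 2.5, Remark 3.4).

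Normal laws may be degenerate unless we say otherwise. We write $\Rightarrow$ for convergence in distribution and $\Pi_{\mathcal L}$ for the orthogonal projection on a subspace $\mathcal L$. If a centered normal vector has nonsingular covariance $V$ on a subspace, its *quadratic form* is $u\mapsto u\cdot V^{-1}u$ on that subspace.

## 1 GRADIENT MAPS, NORMAL LAWS

Entire solutions of $|\nabla M|=1$ are affine; see Caffarelli and Crandall (2010). Tehranchi (2017) uses an eikonal equation, jointly with the Laplace equation, to show that maps which preserve Brownian motion are affine. Our equation has a right-hand side that vanishes at the origin, like those whose polynomial solutions are studied by Tkachev (2010). It has nonquadratic solutions, such as $z|z|/2$ on the line, and these are excluded by surjectivity of the gradient. The first two steps of the proof are the standard calibrated curve argument, see Fathi (2003), with explicit constants.

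**THEOREM 1.1** *Let $q$ and $Q$ be positive definite quadratic forms on $R^d$. Suppose that $M\in C^1(R^d)$ satisfies $Q(\nabla M(z))=q(z)$ for all $z$, and that $\nabla M$ maps onto $R^d$. Then $\nabla M$ is linear.*

PROOF After a linear change of variables the equation reads $|\nabla M(z)|=|Dz|$, with $D$ symmetric and positive definite. Put
$$\Gamma=\{(a,b)\mid \nabla M(a+b)=D(a-b)\}.$$
Every $z$ is $a+b$ for exactly one $(a,b)\in\Gamma$. By surjectivity, every vector is also of the form $a-b$ with $(a,b)\in\Gamma$.

*Step 1: invariance.* For a $C^1$ curve $\eta$ on $[t_0,t_1]$,
$$M(\eta(t_1))-M(\eta(t_0))\le I(\eta):=\tfrac12\int_{t_0}^{t_1}(|\dot\eta|^2+|D\eta|^2)\,dt, \tag{1.1}$$
with equality if $\dot\eta=\nabla M(\eta)$. Since $\nabla M$ is continuous and grows linearly, this differential equation has a solution $z(\cdot)$ on all of $R$ with any prescribed $z(0)=z$. By (1.1) the solution minimizes $I$ among curves with the same end points, so $\ddot z=D^2z$. Therefore $z(t)=e^{tD}a+e^{-tD}b$, where $(a,b)\in\Gamma$ and $a+b=z$. The identity $\dot z(t)=\nabla M(z(t))$ now says that
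$$(a,b)\in\Gamma\quad\text{implies}\quad(e^{tD}a,e^{-tD}b)\in\Gamma. \tag{1.2}$$

*Step 2: monotonicity.* Given $h$, put $\chi(t)=\sinh((t+\tau)D)\sinh(\tau D)^{-1}h$ on $[-\tau,0]$. From (1.1) and an integration by parts,
$$M(z+h)-M(z)\le I(z(\cdot)+\chi)-I(z(\cdot))=\nabla M(z)\cdot h+\tfrac12\,h\cdot D\coth(\tau D)h .$$
Let $\tau\to\infty$, and apply the same argument to $-M$. We find that both functions $\frac12z\cdot Dz\pm M(z)$ are convex. The mollifications of $M$ thus have Hessians between $-D$ and $D$, whence
$$|D^{-1/2}(\nabla M(z)-\nabla M(z'))|\le|D^{1/2}(z-z')| .$$
Squaring, we obtain
$$(a-a')\cdot D(b-b')\ge0\quad\text{for all }(a,b),(a',b')\in\Gamma. \tag{1.3}$$

*Step 3: orthogonality.* Let $\lambda_1>\lambda_2>\dots$ be the distinct eigenvalues of $D$, and let a subscript $j$ denote the component in the $j$-th eigenspace. Apply (1.3) to $(e^{tD}a,e^{-tD}b)$ and $(a',b')$:
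$$\sum_j\lambda_je^{\lambda_jt}\,a_j\cdot b'_j\le a\cdot Db+a'\cdot Db'-a'\cdot De^{-tD}b .$$
The right-hand side is bounded for $t\ge0$.

We prove by induction on $j$ that $a_j\cdot b'_j=0$ for any two elements $(a,b),(a',b')$ of $\Gamma$. If this holds for the smaller indices, letting $t\to\infty$ gives $a_j\cdot b'_j\le0$ for any two elements. Given $(a,b)\in\Gamma$, choose $(a'',b'')\in\Gamma$ with $a''-b''=-a$. Then
$$|b''_j|^2=a_j\cdot b''_j+a''_j\cdot b''_j\le0 .$$
So $a''_j=-a_j$, and $-a_j\cdot b'_j\le0$ as well. This completes the induction.

Let $\mathcal K$ be the span of the first components of the elements of $\Gamma$. All second components are orthogonal to $\mathcal K$. Hence $a=\Pi_{\mathcal K}z$ and $\nabla M(z)=D(2\Pi_{\mathcal K}z-z)$. □

We need some standard facts about monotone multifunctions.

**LEMMA 1.2** Rockafellar and Wets (1998, Chapter 12), Brezis (1973, Theorem 2.2). *Let $T$ be maximal monotone on $R^d$, and let $C$ be the closure of its range.*

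(i) *$T$ has a closed graph and convex values. Outside a null set it has at most one value. If $\operatorname{dom}T$ is dense, then $\operatorname{dom}T=R^d$ and $T$ is bounded on bounded sets.*

(ii) *$C$ is convex and $\operatorname{ri}C$ lies in the range of $T$. As $\lambda\downarrow0$, $(I+\lambda T^{-1})^{-1}p$ tends to the projection of $p$ on $C$.*

(iii) *A sequence of maximal monotone $T_\nu$ with $0\in T_\nu(0)$ has a subsequence that converges graphically to a maximal monotone map. If the limit has domain $R^d$, the subsequence is eventually uniformly bounded on each ball.*

Suppose that $\operatorname{dom}T=R^d$ and that $T$ is single-valued on a dense set $\Omega$. Then
$$T(z)\subset\operatorname{co}\{\lim T(z_j)\mid z_j\in\Omega,\ z_j\to z\}. \tag{1.4}$$
Indeed, if $u\in T(z)$ and $z_j\to z$ from the direction $e$, monotonicity gives $u'\cdot e\ge u\cdot e$ for every cluster point $u'$ of $T(z_j)$.

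The next two proofs use the classical link between sufficiency and the preservation of likelihood ratios (Kullback and Leibler (1951)).

**THEOREM 1.3** *Let $T$ be maximal monotone with domain $R^d$ and $0\in T(0)$. Suppose that $JT=\nabla M$ a.e., for an invertible matrix $J$ and a locally Lipschitz function $M$. Let $Z$ be a nondegenerate centered normal vector. If $T(Z)$ and $T(Z/2)$ are normal, then $T$ is linear.*

PROOF The two image laws are equivalent, so they have the same affine support $\mathcal L$. By (1.4) it contains the range of $T$, and is therefore a subspace. Maximality gives $T(z)=T(\Pi_{\mathcal L}z)$, and the restriction $T_0$ of $T$ to $\mathcal L$ is maximal monotone in $\mathcal L$. Its range has full measure in $\mathcal L$, and so equals $\mathcal L$ by Lemma 1.2(i) applied to $T_0^{-1}$.

Let $\gamma_1,\gamma_2$ be the laws of $\Pi_{\mathcal L}Z$ and $\Pi_{\mathcal L}Z/2$, and $\gamma_1',\gamma_2'$ their images. All four are equivalent to Lebesgue measure on $\mathcal L$. Since $T_0^{-1}$ is a.e. single-valued, $T_0^{-1}(T_0(z))=z$ a.e., and thus
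$$\frac{d\gamma_2}{d\gamma_1}(z)=\frac{d\gamma'_2}{d\gamma'_1}(T_0(z))\quad\text{a.e.}$$
Take logarithms. With $q$ the quadratic form of $\Pi_{\mathcal L}Z$, there is a polynomial $Q$ of degree at most two such that $q(z)=Q(T_0(z))$ for a.e. $z$, and $Q(u)=q(T_0^{-1}(u))$ for a.e. $u$. In particular $Q$ is nonnegative, hence convex. Applying (1.4) to $T_0$ gives $Q(u)\le q(z)$ on the whole graph, and applying it to $T_0^{-1}$ gives the reverse inequality. So
$$Q(u)=q(z)\quad\text{whenever }u\in T_0(z). \tag{1.5}$$
Then $Q(0)=0$, and the zeros of $Q$ lie in the bounded set $T_0(0)$. Hence $Q$ is a positive definite quadratic form. The convex set $T_0(z)$ lies in a level set of $Q$, so it is a singleton. Consequently $T$ is continuous and $M\in C^1$.

Since $\nabla M$ takes its values in $J\mathcal L$, both $M$ and $T$ are invariant under translation by any $e\perp J\mathcal L$. Then $T_0(\Pi_{\mathcal L}e)=0$, and $\Pi_{\mathcal L}e=0$ by (1.5). It follows that $J\mathcal L=\mathcal L$. The restriction of $M$ to $\mathcal L$ therefore has the surjective gradient $JT_0$, and Theorem 1.1 applies to it by (1.5). □

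**LEMMA 1.4** *Let $\Lambda$ be a Lipschitz map between two spaces of dimension $d$. Let $U$ and $Z$ be centered normal vectors in these spaces, with $Z$ nondegenerate. Suppose that $\Lambda(U)$ has the law of $Z$, and $\Lambda(U/2)$ that of $Z/2$. Then $U$ is nondegenerate, $\Lambda$ is onto, and $Q\circ\Lambda=q$, where $q,Q$ are the quadratic forms of $U,Z$.*

PROOF The Lipschitz image of a proper subspace is a null set, so $U$ is nondegenerate. Put $\rho(t)=2^de^{-3t/2}$. The law of $U/2$ has density $\rho\circ q$ with respect to that of $U$, and likewise for $Z$. The hypothesis gives
$$\rho(Q(\Lambda(U)))=E\{\rho(q(U))\mid\Lambda(U)\}.$$
Both $q(U)$ and $Q(\Lambda(U))$ have the $\chi^2_d$ law. So the conditioning preserves the $L^2$ norm, and the two variables are equal a.s. By continuity $Q\circ\Lambda=q$. This makes the range of $\Lambda$ closed, and it is also dense. □

## 2 ASYMPTOTIC SADDLE POINTS

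Let $P$ be a probability measure on $\Xi$, and let $P^\nu$ be random probability measures on $\Xi$, defined on a probability space with measure $\mu$. The corresponding expectations are $E$, $E^\nu$ and $E_\mu$. We put $G^\nu h=\sqrt\nu\,(E^\nu h-Eh)$.

**ASSUMPTION 2.1** Statistical Information. *There is a constant $c$ such that $E_\mu|G^\nu h|^2\le c\,E|h|^2$ for all $\nu$ and all square integrable $h$.*

This holds for empirical measures of independent samples, and of stationary sequences with summable maximal correlations. It implies that any given $P$-null set is $\mu$-a.s. $P^\nu$-null.

Write $w=(x,y)\in R^d$ and $Jw=(x,-y)$. Let $S=X\times Y$, with $X$ and $Y$ compact and convex, and let $\Psi_S$ be its indicator function. The integrand $\ell(w,\xi)$ is measurable in $\xi$ and $\beta(\xi)$-Lipschitz on a neighborhood of $S$, with $E\beta^2<\infty$. For $y\in Y$ it is convex in $x$ on a neighborhood of $X$, and for $x\in X$ it is concave in $y$ on a neighborhood of $Y$. The neighborhoods do not depend on $\xi$. We normalize so that $0\in S$ and $\ell(0,\xi)=0$. Let $L=E\ell$ and $L^\nu=E^\nu\ell$, and let $w^\nu$ be any measurable saddle point of $L^\nu$ on $S$.

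Put $\partial\ell=\partial_x\ell\times\partial_y(-\ell)$. On $S$ this multifunction is monotone, has a closed graph and is bounded by $2\beta$. Moreover $\partial L=E\,\partial\ell$ (Clarke (1983), Theorem 2.7.2). The *solution map*
$$T=(\partial L+\partial\Psi_S)^{-1}$$
assigns to $v$ the set of saddle points of $L(w)-v\cdot Jw$ on $S$. It is maximal monotone with domain $R^d$. If $0\in T(0)$, there is a measurable $g$ with $g(\xi)\in\partial\ell(0,\xi)$ a.s. and $-Eg\in\partial\Psi_S(0)$. We call such a function a *score*.

**ASSUMPTION 2.2** *The only saddle point of $L$ on $S$ is $w^*=0$. For some score $g$, $Z^\nu:=-G^\nu g\Rightarrow Z$, where $Z$ is $N(0,\Sigma)$ with $\Sigma$ nonsingular.*

Neither $\ell$ nor $L$ need be differentiable, even at $w^*$, and no growth condition is imposed. For independent samples, the second part only asks that $g$ have a nonsingular covariance. The set-up includes the Lagrangian of a convex program with expectation constraints, the deterministic constraints being kept in $X$.

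Unbounded $X$ and $Y$ can be intersected with small balls. By convexity and (2.2) below, this changes neither $T$ near $0$ nor, with probability tending to one, the sample saddle points.

Given norming constants $k_\nu>0$, we put
$$U^\nu=k_\nu w^\nu,\qquad T_\nu(z)=k_\nu T(z/\sqrt\nu).$$
If $u\in T_\nu(z)$, then $z/\sqrt\nu=Ea+n$ for some selection $a(\xi)\in\partial\ell(u/k_\nu,\xi)$ and some $n\in\partial\Psi_S(u/k_\nu)$. The vector $E^\nu a+n=(z+G^\nu a)/\sqrt\nu$ belongs to $(\partial L^\nu+\partial\Psi_S)(u/k_\nu)$. Monotonicity of this multifunction gives, $\mu$-a.s.,
$$(z+G^\nu a)\cdot(u-U^\nu)\ge0,\qquad\text{where }E_\mu|G^\nu a|^2\le c_0:=4cE\beta^2. \tag{2.1}$$

Let $\omega(t)=\sup\{|w|: w\in T(v),\ |v|\le t\}$. Apply (2.1) with $k_\nu=1$ and $z=\pm re_j$, the $e_j$ being the unit coordinate vectors. If the $2d$ vectors $G^\nu a$ all have norm at most $r/(2\sqrt d)$, the best choice of $z$ yields $r|w^\nu|/(2\sqrt d)\le2r\,\omega(r/\sqrt\nu)$. Hence
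$$\mu\{|w^\nu|>4\sqrt d\,\omega(r/\sqrt\nu)\}\le8d^2c_0/r^2 . \tag{2.2}$$
Since $T(0)=\{0\}$, we have $\omega(t)\to0$ as $t\downarrow0$, and so $w^\nu\to0$ in probability.

**LEMMA 2.3** *Let Assumptions 2.1 and 2.2 hold. Suppose that along a subsequence $k_\nu\to\infty$ and $T_\nu\to T_\infty$ graphically. Then $U^\nu$ is tight along this subsequence if and only if $\operatorname{dom}T_\infty=R^d$. In that case*
$$(Z^\nu,U^\nu)\Rightarrow(Z,T_\infty(Z)),$$
*and $JT_\infty$ is a.e. the gradient of a locally Lipschitz function.*

PROOF If $\operatorname{dom}T_\infty=R^d$, tightness follows from (2.2) and Lemma 1.2(iii). Conversely, assume tightness and pass to any further subsequence along which $(Z^\nu,U^\nu)\Rightarrow(Z,U)$. We show that $U\in T_\infty(Z)$ a.s. By Lemma 1.2(i), this gives both the full domain and the stated limit.

Let $C\ni0$ be the closure of the range of $T_\infty$, and $\mathcal L$ its span. For $u\in T_\infty(z)$, choose $z_\nu\to z$ and $u_\nu\to u$ with $u_\nu\in T_\nu(z_\nu)$. Let $a_\nu$ be the corresponding selections in (2.1).

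*Step 1: $U\in C$ a.s.* By (2.1), Chebyshev's inequality and the portmanteau theorem, for every $K>0$,
$$\Pr\{z\cdot(U-u)>K|U-u|\}\le c_0/K^2 .$$
Fix $p\in R^d$ and let $\bar p$ be its projection on $C$. Take $u=(I+\lambda T_\infty^{-1})^{-1}p$, $z=(p-u)/\lambda$ and $K=\lambda^{-1/2}$. Letting $\lambda\downarrow0$, we get $(p-\bar p)\cdot(U-\bar p)\le0$ a.s. By continuity in $p$ this holds a.s. for all $p$ at once, and $p=U$ gives the claim.

*Step 2: the selections converge in the directions of $\mathcal L$.* The monotonicity of $\partial\ell$ and of $\partial\Psi_S$ gives
$$(a_\nu-g)\cdot u_\nu\ge0,\qquad E\{(a_\nu-g)\cdot u_\nu\}\le z_\nu\cdot u_\nu/\sqrt\nu\to0 .$$
So $(a_\nu-g)\cdot u\to0$ in $L^1(P)$. For every $b\in\partial\ell(0,\xi)$ we also have $(b-g)\cdot u_\nu\le(a_\nu-g)\cdot u_\nu$. Therefore each $u'$ in the range of $T_\infty$ satisfies
$$\max_{b\in\partial\ell(0,\xi)}(b-g(\xi))\cdot u'\le0\quad P\text{-a.s.} \tag{2.3}$$

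Now let $u\in\operatorname{ri}C$ and $e\in\mathcal L$. For small $\delta>0$ the points $u\pm\delta e$ are in the range. Since $u_\nu/k_\nu\to0$, the cluster points of $a_\nu(\xi)$ lie in $\partial\ell(0,\xi)$, and (2.3) gives $\limsup\,(a_\nu-g)\cdot(u\pm\delta e)\le0$ a.s. Thus $(a_\nu-g)\cdot e\to0$ in $P$-probability, and in $L^2(P)$ by domination.

By Assumption 2.1, $\Pi_{\mathcal L}G^\nu(a_\nu-g)\to0$ in probability. By Step 1, the distance from $u_\nu-U^\nu$ to $\mathcal L$ tends to $0$ in probability. Passing to the limit in (2.1),
$$(z-Z)\cdot(u-U)\ge0\quad\text{for all }u\in T_\infty(z)\cap\operatorname{ri}C. \tag{2.4}$$
By separability this holds a.s. for all such pairs at once.

*Step 3: the boundary of $C$.* Fix an outcome for which $U\in C$ and (2.4) holds. Let $u'\in T_\infty(z')$ be arbitrary, and fix $u^0\in T_\infty(z^0)\cap\operatorname{ri}C$. Put $\bar u=(u'+U)/2$ and $u_t=\bar u+t(u^0-\bar u)\in\operatorname{ri}C$ for $0<t<1$. Choose $z_t\in T_\infty^{-1}(u_t)$, and add the inequalities $(z_t-Z)\cdot(u_t-U)\ge0$ and $(z_t-z')\cdot(u_t-u')\ge0$:
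$$Z\cdot(u_t-U)+z'\cdot(u_t-u')\le2t\,z_t\cdot(u^0-\bar u)\le2t\,z^0\cdot(u^0-\bar u).$$
The last inequality is monotonicity. As $t\downarrow0$ we obtain $(z'-Z)\cdot(u'-U)\ge0$. By maximality, $U\in T_\infty(Z)$.

*Step 4: the potential.* The function $\psi(v)=\max_{x\in X}\min_{y\in Y}\{v\cdot Jw-L(w)\}$ is Lipschitz, and $\psi(0)=0$. For $(x,y)\in T(v)$,
$$\psi(v_1+h,v_2)\ge\psi(v)+h\cdot x,\qquad\psi(v_1,v_2+h)\le\psi(v)-h\cdot y .$$
So $\nabla\psi=JT$ a.e. The functions $k_\nu\sqrt\nu\,\psi(z/\sqrt\nu)$ vanish at $0$. Their gradients $JT_\nu$ are eventually bounded on each ball and converge a.e. to $JT_\infty$. Any locally uniform limit of these functions is the required potential. □

**THEOREM 2.4** *Let Assumptions 2.1 and 2.2 hold, let $k_\nu>0$, and let $V\ne0$ be a covariance matrix. The following are equivalent.*

(a) *For some nonrandom vectors $b_\nu$, $k_\nu(w^\nu-b_\nu)\Rightarrow N(0,V)$.*

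(b) *There are matrices $H_\nu$ with $H_\nu\Sigma H_\nu^T\to V$ such that, for every $r$,*
$$\sup\{|u-H_\nu z| : u\in T_\nu(z),\ |z|\le r\}\to0. \tag{2.5}$$

(c) *There are matrices $H_\nu$ with $H_\nu\Sigma H_\nu^T\to V$ such that $k_\nu w^\nu=H_\nu Z^\nu+o_\mu(1)$.*

*Matrices that satisfy* (b) *also satisfy* (c). *If these conditions hold with $k_\nu=\sqrt\nu$, and the nonzero eigenvalues of $\Sigma JVJ$ are simple, then $H_\nu$ converges to a matrix $H$ and $T$ is differentiable at the origin: $T(v)=Hv+o(|v|)$.*

PROOF Assume (a). Since $w^\nu\to0$ in probability and $V\ne0$, we have $k_\nu\to\infty$ and $b_\nu\to0$.

Suppose that $k_\nu|b_\nu|\to\infty$ along a subsequence. Along a further one, $w^\nu/|b_\nu|$ converges in probability to a constant $e\ne0$. Lemma 2.3 with the norming $1/|b_\nu|$ produces a limit map equal to $e$ a.e. In view of (1.4), this contradicts $0\in T_\infty(0)$. Hence $k_\nu b_\nu$ is bounded and $U^\nu$ is tight.

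Take any subsequence along which $T_\nu\to T_\infty$. By Lemma 2.3, $T_\infty$ has full domain and $T_\infty(Z)$ is normal with covariance $V$. Now use the sample size $4\nu$ with the norming $k_\nu$. The rescaled solution maps are $T_\nu(\cdot/2)$, so the same lemma gives
$$k_\nu w^{4\nu}\Rightarrow T_\infty(Z/2).$$
This limit is not constant. By (a) and the convergence of types theorem, it is normal. Theorem 1.3 shows that $T_\infty$ is a matrix $H$, with $H\Sigma H^T=V$ and $JH$ symmetric. By Lemma 1.2(iii), $T_\nu\to H$ uniformly on balls along the subsequence.

Let $H_\nu$ minimize the supremum in (2.5) for $r=1$. Then $H_\nu\to H$ along the subsequence. Every subsequence contains one of this kind, so (b) follows.

Assume (b). The $H_\nu$ are bounded and bounded away from $0$ for large $\nu$, so $k_\nu\to\infty$. Along any subsequence with $H_\nu\to H$, Lemma 2.3 gives $(Z^\nu,U^\nu)\Rightarrow(Z,HZ)$. This proves (c), and (c) plainly implies (a).

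For the last assertion, each cluster point $H$ of $H_\nu$ gives a symmetric square root $\Sigma^{1/2}JH\Sigma^{1/2}$ of $\Sigma^{1/2}JVJ\Sigma^{1/2}$. Under the eigenvalue hypothesis there are finitely many such roots. For $k_\nu=\sqrt\nu$, (2.5) implies $H_{\nu+1}-H_\nu\to0$, so $H_\nu$ converges. Given a small $v\neq0$, apply (2.5) with $\nu$ such that $1\le\sqrt\nu|v|\le2$. □

**COROLLARY 2.5** Bootstrap. *Let $P^\nu$ be the empirical measure of an independent sample, and let Assumption 2.2 and condition* (a) *hold. Let $\hat w^\nu$ be a saddle point for the empirical measure $\hat P^\nu$ of $\nu$ independent draws from $P^\nu$. Then the conditional law of $k_\nu(\hat w^\nu-w^\nu)$ converges weakly, in probability, to $N(0,V)$, which is also the limit law of $k_\nu(w^\nu-w^*)$.*

PROOF The measures $\hat P^\nu$ satisfy Assumption 2.1 with $c=2$. The conditional law of $\hat Z^\nu-Z^\nu$ tends a.s. to $N(0,\Sigma)$ (Bickel and Freedman (1981)), so Assumption 2.2 holds for them with $2\Sigma$. Since (2.5) does not involve the sample, (c) holds for $\hat w^\nu$ and for $w^\nu$ with the same matrices. Subtracting, $k_\nu(\hat w^\nu-w^\nu)=H_\nu(\hat Z^\nu-Z^\nu)+o_\mu(1)$. □

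## 3 ASYMPTOTIC LAGRANGIANS, NONCONVEX CASE

We now drop convexity, and assume normality of the primal variables only. With $F_i=Ef_i$, consider the problem in $R^n$
$$\text{minimize }F_0(x)\quad\text{subject to}\quad F_i(x)\le0\ \ (1\le i\le s),\quad F_i(x)=0\ \ (s<i\le m). \tag{3.1}$$
Its sample version has $F_i^\nu=E^\nu f_i$ in place of $F_i$. Here $\partial$ is Clarke's subdifferential.

**ASSUMPTION 3.1** *The $f_i$ are measurable in $\xi$ and $\beta(\xi)$-Lipschitz for $|x|<2r_0$. The functions $\beta$ and $f_i(0,\cdot)$ are square integrable. For some constant $c_1$, the oscillation*
$$\bar u(x,\xi,r)=\max_i\ \operatorname{diam}\bigcup_{|x'-x|<r}\partial f_i(x',\xi)$$
*satisfies $E\,\bar u(x,\xi,r)\le c_1r$ for $|x|\le r_0$ and $0<r\le r_0$.*

This is Huber's oscillation condition. It appears, for selections, in Assumption A.2(i) of Dupačová and Wets (1987). It allows kinks, as in $L_1$-regression with a bounded error density. It implies that $\partial f_i(x,\xi)$ is a.s. a singleton for each fixed $x$, and that $\nabla F_i=E\nabla f_i$ is Lipschitz near $0$. It does not provide second derivatives at $0$, even directional ones.

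Let $x^*=0$ be a Kuhn–Tucker point of (3.1), not necessarily a minimizer, with a multiplier $y^*$. Inactive constraints play no role locally, so we suppose that all are active. Let $B$ be the matrix with rows $\nabla F_i(0)$, $1\le i\le m$, and put
$$L=F_0+\sum y_i^*F_i,\qquad g_i=\nabla f_i(0,\cdot),$$
$$Z_1^\nu=-G^\nu\Big(g_0+\sum y_i^*g_i\Big),\qquad Z_2^\nu=-\big(G^\nu f_i(0,\cdot)\big)_{i=1}^m .$$

**ASSUMPTION 3.2** *$Z^\nu=(Z_1^\nu,Z_2^\nu)$ converges in distribution to a centered normal vector $Z=(Z_1,Z_2)$. The conditional covariance of $Z_1$ given $Z_2$ is nonsingular. The support $\mathcal R$ of $Z_2$ and the range of $B$ together span $R^m$.*

The last requirement is void when $Z_2$ is nondegenerate. For deterministic constraints $\mathcal R=\{0\}$, and it amounts to linear independence of their gradients.

Let $\mathcal N=\ker B$ and $\mathcal L=\{u\mid Bu\in\mathcal R\}$. Let $\bar Z^\nu$ and $\bar Z$ be the projections of $Z^\nu$ and $Z$ on $\mathcal N\times\mathcal R$, where $\bar Z$ is nondegenerate. Put
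$$\Lambda(x)=(\Pi_{\mathcal N}\nabla L(x),\,Bx),\qquad\Lambda_\nu(u)=\sqrt\nu\,\Lambda(u/\sqrt\nu).$$

A measurable sequence $(x^\nu,y^\nu)$ is a sequence of *sample Kuhn–Tucker pairs* if the following hold with probability tending to one: $x^\nu$ is feasible for the sample problem, $y_i^\nu\ge0$ and $y_i^\nu F_i^\nu(x^\nu)=0$ for $i\le s$, and
$$0\in\partial F_0^\nu(x^\nu)+\sum y_i^\nu\,\partial F_i^\nu(x^\nu).$$

**THEOREM 3.3** *Let Assumptions 2.1, 3.1 and 3.2 hold, and let $(x^\nu,y^\nu)$ be sample Kuhn–Tucker pairs with $x^\nu\to0$ in probability. Then $\sqrt\nu\,x^\nu\Rightarrow N(0,V)$ if and only if*

(i) *the rows of $B$ are linearly independent;*

(ii) *$y_i^*>0$ for $1\le i\le s$;*

(iii) *there are linear isomorphisms $K_\nu:\mathcal L\to\mathcal N\times\mathcal R$ such that $\Lambda_\nu-K_\nu\to0$ uniformly on bounded subsets of $\mathcal L$, and $\operatorname{cov}(K_\nu^{-1}\bar Z)\to V$.*

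*In that case $\sqrt\nu\,x^\nu=K_\nu^{-1}\bar Z^\nu+o_\mu(1)$, and moreover:*

(iv) *if $x^*$ is a local minimizer of* (3.1), *the restriction of $\Pi_{\mathcal N}\nabla L$ to $\mathcal L$ is differentiable at $0$, and its derivative is positive definite on $\mathcal N$;*

(v) *if $\sqrt\nu\,(x^\nu,y^\nu-y^*)$ has a joint normal limit, then $y^\nu$ is asymptotically linear as well.*

PROOF Put $\rho_\nu=\nu^{-1/2}+|x^\nu|$, $U^\nu=\sqrt\nu\,x^\nu$ and $W^\nu=\sqrt\nu\,(y^\nu-y^*)$. By Lemma A.1 of the Appendix, the subgradients of $F_i^\nu$ on the ball of radius $|x^\nu|$ are uniformly within $o_\mu(1)$ of $\nabla F_i(0)$. The mean value theorem gives
$$\big(F_i^\nu(x^\nu)\big)_{i=1}^m=Bx^\nu-\nu^{-1/2}Z_2^\nu+o_\mu(\rho_\nu). \tag{3.2}$$
The same lemma turns the stationarity condition into
$$\nabla L(x^\nu)+(B^T+o_\mu(1))(y^\nu-y^*)=\nu^{-1/2}Z_1^\nu+o_\mu(\rho_\nu).$$
If (i) holds, it follows that $y^\nu-y^*=O_\mu(\rho_\nu)$, and so
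$$\nabla L(x^\nu)+B^T(y^\nu-y^*)=\nu^{-1/2}Z_1^\nu+o_\mu(\rho_\nu). \tag{3.3}$$

*Sufficiency.* By (i), $y^\nu\to y^*$ in probability. By (ii), all sample constraints are then active with probability tending to one. Projecting (3.3) on $\mathcal N$ and using (3.2), we get
$$\Lambda(x^\nu)=\nu^{-1/2}\bar Z^\nu+o_\mu(\rho_\nu). \tag{3.4}$$
By (iii) the $K_\nu^{-1}$ are bounded, so $|x|=O(|\Lambda(x)|)$ as $x\to0$ in $\mathcal L$. This extends to $R^n$, because $\Lambda$ is Lipschitz and $|x-\Pi_{\mathcal N}x|=O(|Bx|)$. Now (3.4) shows that $U^\nu$ is tight, that its distance to $\mathcal L$ tends to $0$ in probability, and that $U^\nu=K_\nu^{-1}\bar Z^\nu+o_\mu(1)$.

*Necessity of* (i). By feasibility and (3.2), every joint subsequential limit $(Z,U)$ of $(Z^\nu,U^\nu)$ satisfies $BU\le Z_2$ componentwise. Both sides have mean zero, so $BU=Z_2$ a.s. Thus $\mathcal R$ lies in the range of $B$, and (i) follows from Assumption 3.2. We also get $U\in\mathcal L$ a.s. and $BU^\nu-Z_2^\nu\to0$ in probability. So (3.3) and (3.4) hold.

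*Necessity of* (iii). The functions $\nu[L(u/\sqrt\nu)-L(0)]$ have gradients that are uniformly Lipschitz and vanish at $0$. Every subsequence has a further one along which they converge locally in $C^1$, to $\varphi$ say. Then $\Lambda_\nu\to\Lambda_\infty=(\Pi_{\mathcal N}\nabla\varphi,B)$.

Since $\Lambda_{4\nu}(u)=2\Lambda_\nu(u/2)$, relation (3.4) at the sample sizes $\nu$ and $4\nu$ shows that $\Lambda_\infty(U)$ has the law of $\bar Z$, and $\Lambda_\infty(U/2)$ that of $\bar Z/2$. The spaces $\mathcal L$ and $\mathcal N\times\mathcal R$ have the same dimension. By Lemma 1.4, $U$ is nondegenerate in $\mathcal L$, $\Lambda_\infty$ maps $\mathcal L$ onto $\mathcal N\times\mathcal R$, and $Q\circ\Lambda_\infty=q$ on $\mathcal L$, where $q,Q$ are the quadratic forms of $U,\bar Z$.

Define linear maps on $\mathcal R$ by
$$C_1r=E\{U\mid BU=r\},\qquad C_2r=E\{\Pi_{\mathcal N}Z_1\mid Z_2=r\}.$$
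Let $V_1$ and $\Sigma_1$ be the corresponding conditional covariances. They are nonsingular on $\mathcal N$. The vectors $BU$ and $Z_2$ have the same quadratic form $q_2$, so for $h,p\in\mathcal N$,
$$q(C_1r+h)=q_2(r)+h\cdot V_1^{-1}h,\qquad Q(C_2r+p,r)=q_2(r)+p\cdot\Sigma_1^{-1}p .$$
For fixed $r$, the function $M_r(h)=\varphi(C_1r+h)-C_2r\cdot h$ on $\mathcal N$ therefore has a surjective gradient and satisfies
$$\nabla M_r(h)\cdot\Sigma_1^{-1}\nabla M_r(h)=h\cdot V_1^{-1}h .$$
By Theorem 1.1, $\nabla M_r(h)=H_rh$ with $H_r$ symmetric. As $\nabla\varphi$ is Lipschitz, $(H_r-H_0)h$ is bounded in $h$. So $H_r=H$ does not depend on $r$, and
$$\Lambda_\infty(C_1r+h)=(C_2r+Hh,\ r),\qquad HV_1H=\Sigma_1. \tag{3.5}$$

Every cluster point of $\Lambda_\nu$ is thus, on $\mathcal L$, a linear isomorphism carrying the law of $U$ to that of $\bar Z$. Hence (iii) holds, with $K_\nu$ for large $\nu$ the linear map that agrees with $\Lambda_\nu$ on a fixed basis of $\mathcal L$.

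*Necessity of* (ii). Along such a subsequence, take a joint limit $(Z,U,W)$ of $(Z^\nu,U^\nu,W^\nu)$. Then $U$ is an invertible linear function of $\bar Z$, and (3.3) gives
$$BB^TW=BZ_1-B\nabla\varphi(U). \tag{3.6}$$
Given $\bar Z$, the vector $BZ_1$ is normal and nondegenerate in $R^m$, and hence so is $W$. If $y_i^*=0$ for some $i\le s$, we would have $W_i\ge0$ a.s., which is impossible.

*Proof of* (iv). For $h\in\mathcal N$, (i) and the implicit function theorem give points $x(t)=th+o(t)$ at which $F_1,\dots,F_m$ vanish. At a local minimizer $L(x(t))\ge L(0)$, so $\frac12h\cdot Hh=\varphi(h)\ge0$. The equation $HV_1H=\Sigma_1$ has exactly one positive semidefinite solution, and it is definite. Since $C_1,C_2,V_1,\Sigma_1$ do not depend on the subsequence, (3.5) shows that the whole sequence $\Lambda_\nu$ converges on $\mathcal L$, locally uniformly, to one linear map. This is the asserted differentiability.

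*Proof of* (v). Condition (3.6) on $U$. Both $E\{W\mid U\}$ and $E\{Z_1\mid U\}$ are affine in $U$, so $B\nabla\varphi$ is linear on $\mathcal L$ for every cluster point $\varphi$. As before, the maps $\sqrt\nu\,B\nabla L(\cdot/\sqrt\nu)$ are then approximated by linear maps, uniformly on bounded subsets of $\mathcal L$. Insert this and the expansion of $U^\nu$ in (3.3). □

**REMARK 3.4** Given (i), the conclusion of (iv) implies (iii), with a constant $K_\nu$ and the corresponding $V$. So, under our assumptions, a centered normal limit at a local minimizer is *equivalent* to linear independence, strict complementarity and the second order condition in (iv).

For $m=0$ this is a converse to Huber's theorem: at a local minimizer, a consistent root of the score equation has a centered normal limit at the rate $\sqrt\nu$ exactly when the expected score has a nonsingular derivative there.

For independent samples, the proof of Corollary 2.5 applies unchanged to $x^\nu$ and any bootstrap Kuhn–Tucker points that converge to $x^*$ in probability.

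The following examples show the role of the hypotheses. In each of them $\xi$ is standard normal and $\bar\xi$ is the mean of an independent sample of size $\nu$.

**EXAMPLE 3.5** *A potential is needed.* In $R^3$, let $A(w)$ be obtained by rotating $w$ about the third axis through the angle $\delta w_3/|w|$, with $A(0)=0$. This map is positively homogeneous and preserves the norm and Lebesgue measure. Since $A-I$ has Lipschitz constant at most $2\delta$, it is Lipschitz and strongly monotone for small $\delta>0$.

The root of $A(w)=\bar\xi$ satisfies $\sqrt\nu\,w^\nu=A^{-1}(\sqrt\nu\,\bar\xi)$. It is exactly standard normal, but it is not asymptotically linear. So neither theorem extends to general variational inequalities or estimating equations.

**EXAMPLE 3.6** *The matrices need not converge.* With $w=x+iy$ in a small square, let
$$L(w)=\tfrac12\operatorname{Re}\big(e^{i\theta(|w|)}w^2\big),\qquad\theta(r)=\sin\log\log(1/r),$$
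and $\ell=L-\xi\cdot Jw$. We have $|\theta|\le1$, and $r\theta'(r)$ and $r^2\theta''(r)$ tend to $0$. Hence $L$ is convex-concave with a Lipschitz gradient, and $J\nabla L(w)=e^{i\theta(|w|)}w+o(|w|)$.

Condition (2.5) holds with $k_\nu=\sqrt\nu$ and $H_\nu$ the rotation through $-\theta(\nu^{-1/2})$. Thus $\sqrt\nu\,w^\nu\Rightarrow N(0,I)$, although $L$ has no second derivative at $0$. The eigenvalue hypothesis in Theorem 2.4 and the minimality in Theorem 3.3(iv) cannot simply be omitted.

**EXAMPLE 3.7** *Without convexity, some control of the oscillation is needed.* For $f_0=|x_1x_2|-\xi\cdot x$, the point $x^\nu=\operatorname{sgn}(\bar\xi_1\bar\xi_2)(\bar\xi_2,\bar\xi_1)$ is stationary for the sample problem. It is exactly normal and not asymptotically linear. The inequality of Assumption 3.1 holds at $x=0$, but not throughout a neighborhood.

**EXAMPLE 3.8** *The score must be nondegenerate.* For $f_0=x^4/4-\xi x^3/3$ the score vanishes. The sample minimizer $\bar\xi$ is normal, although $F_0''(0)=0$.

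Matrix normings and problems with several saddle points are not covered by these results.

## APPENDIX

The estimate used in Section 3 is a version of Lemma 3 of Huber (1967) and of Lemma A.4 of Dupačová and Wets (1987). The proof is a short form of Huber's paving argument.

**LEMMA A.1** *Under Assumptions 2.1 and 3.1, for $0\le i\le m$,*
$$\sup_{|x|\le r_0/4}\ \sup_{v\in\partial F_i^\nu(x)}\frac{|v-\nabla F_i(x)-\nu^{-1/2}G^\nu g_i|}{\nu^{-1/2}+|x|}\to0\quad\textit{in probability.}$$

PROOF Let $\kappa(r)=E\,\bar u(0,\xi,r)^2$. Since $\bar u\le2\beta$, the function $\kappa$ is bounded, and it tends to $0$ as $r\downarrow0$ by dominated convergence.

Fix $\varepsilon\in(0,1)$. For each $j\ge0$ with $r_j:=2^j\nu^{-1/2}\le r_0/2$, cover the ball $|x|\le r_j$ by $n_\varepsilon$ open balls of radius $\varepsilon r_j$ centered in it. The number $n_\varepsilon$ does not depend on $j$ or $\nu$. For a center $x'$, let $a'$ be a measurable selection of $\partial f_i(x',\cdot)$, and let $\bar u'=\bar u(x',\cdot,\varepsilon r_j)$.

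Suppose that $|x-x'|<\varepsilon r_j$ and $v\in\partial F_i^\nu(x)$. Then $v=E^\nu a$ for a selection $a$ of $\partial f_i(x,\cdot)$ (Clarke (1983), Theorem 2.7.2), and $|a-a'|\le\bar u'$. The numerator is therefore at most
$$E^\nu\bar u'+E\bar u'+\nu^{-1/2}|G^\nu(a'-g_i)|\le2c_1\varepsilon r_j+\nu^{-1/2}\big(|G^\nu\bar u'|+|G^\nu(a'-g_i)|\big).$$
Both $\bar u'$ and $|a'-g_i|$ are bounded by $\bar u(0,\cdot,2r_j)$. By Assumption 2.1 and Chebyshev's inequality, the probability that the last term exceeds $\varepsilon r_j$, for some $j$ and some center, is at most
$$4c\,n_\varepsilon\,\varepsilon^{-2}\sum_j4^{-j}\kappa(2^{j+1}\nu^{-1/2}).$$
This tends to $0$ by dominated convergence.

For large $\nu$, every $x$ with $|x|\le r_0/4$ lies in one of the balls $|x|\le r_j$ with $r_j\le2(\nu^{-1/2}+|x|)$. So the supremum is at most $(4c_1+2)\varepsilon$ with probability tending to one. □
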